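\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon_{\mathrm{iso}}}
\newcommand{\gain}{\rho_\parallel}
\newcommand{\Lorth}{L_{\mathrm{orth}}}
\newcommand{\out}{\mu_{\mathrm{out}}}
\newcommand{\Econst}{\mathcal E_{\mathrm{const}}}
\newcommand{\Geff}{\Gamma_{\mathrm{eff}}}
\newcommand{\blat}{\beta_{\mathrm{lat}}}

\title{Wasserstein Bounds for Latent Smoothing without Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

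\begin{abstract}
Gaussian noise added to encoded observations can, after decoding, bring an empirical measure closer to its target on a manifold. Lee and Luo quantify this effect using an evolution variational inequality, heat-kernel entropy asymptotics, and a coupling of Brownian motions. We give a short proof of their latent smoothing theorem that uses none of these tools. Conditional quantiles align a tangent Gaussian with the optimal transport displacement, and the length of one explicit curve converts this alignment into a Euclidean estimate. A Taylor expansion of the decoder finishes the proof. The resulting inequality holds at every bandwidth, with twice the linear gain, no larger a quadratic coefficient, and an explicit remainder.
\end{abstract}

\section{Introduction}

An empirical measure $\hat\mu_n$ places all its mass on $n$ points, while its target $\mu$ may be spread over an $m$-dimensional manifold $M\subset\R^D$. Latent smoothing redistributes this mass: each observation is encoded, perturbed by Gaussian noise of bandwidth $\sigma$, and decoded. The main theorem of \citet[Theorem~3]{lee2026} bounds the squared Wasserstein error of the result for small $\sigma$. The bound contains a gain of order $n^{-1/m}\sigma$, set against explicit costs for reconstruction error, tangential distortion, and noise in the remaining latent directions.

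The difficult term is the gain. Lee and Luo establish it for heat flow on $M$, transfer it to tangent Gaussian noise by stochastic calculus, and then pass through the decoder. The heat flow does not appear in their final statement.

We obtain the gain directly in the tangent spaces. An observation $x$ must send mass at least $1/n$ to a target of bounded density. Its displacement, viewed in $T_xM$, therefore has density at most a constant times $n$. Any such random vector can be coupled to a standard Gaussian so that their expected inner product is at least a constant times $n^{-1/m}$. This inner product is the cross term in the squared transport cost.

\subsection{Summary of Contributions}

\begin{itemize}
\item We construct one tangent coupling that serves for all bandwidths (Proposition~\ref{prop:tangent}). It rests on two elementary lemmas, both proved in full.
\item We deduce the latent bound of Lee and Luo under their hypotheses, with coefficients at least as good and no restriction on $\sigma$ (Theorem~\ref{thm:latent}).
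\item We obtain an ambient bound without remainder or tail terms by taking the encoder and decoder to be the identity (Corollary~\ref{cor:ambient}).
\end{itemize}
The outside inputs are Bishop's Jacobian comparison and the bound on the second fundamental form by the inverse reach. Both are stated in Section~\ref{sec:setup}, and neither concerns transport or smoothing.

\subsection{Related Work}

\paragraph{Smoothing through Heat Flow.}
The closest work, and the only earlier proof known to us, is that of \citet{lee2026}. It combines the dimensional evolution variational inequality of \citet{erbar2015} with the entropy expansion of \citet{menkovski2024}. It then compares Riemannian Brownian motion with a tangent Gaussian through It\^o's formula, Gronwall's inequality, and an estimate on angles between tangent spaces. Section~\ref{sec:tangent} replaces all of these steps. Our last step, splitting the latent noise and expanding the decoder, is a shortened form of theirs.

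\paragraph{Gaussian Transport Inequalities.}
Lemma~\ref{lem:gauss} is not new. It is the bounded-density case of a dimensional refinement of the inequality of \citet{talagrand1996}; see \citet{bakry2012} and \citet[Theorem~2.1]{bai2023}. Our proof follows the standard route, taken also by Bai et al., which applies the arithmetic--geometric mean inequality to the triangular map of \citet{rosenblatt1952} and \citet{knothe1957}. We write it in a form that needs no smoothness of the density.

\paragraph{Parallel Transport and Reach.}
\citet{niyogi2008} control the turning of tangent spaces by differentiating a parallel field in the ambient space. Lemma~\ref{lem:curve} combines that idea with a scalar cutoff, as in classical index-form arguments.

\subsection{Organization of the Paper}

The hypotheses and geometric facts are collected in Section~\ref{sec:setup}. The bounds appear in Section~\ref{sec:bounds} and are proved in Section~\ref{sec:proofs}.

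\section{Problem Setup and Geometric Foundations}
\label{sec:setup}

The following hypotheses are those of \citet[Theorem~3]{lee2026}, and they remain in force throughout.

\paragraph{Submanifold Geometry and Reach.}
The submanifold $M\subset\R^D$ is smooth, compact, connected, and without boundary. It has dimension $m\ge1$, reach $\tau>0$, geodesic distance $d_M$, and intrinsic diameter $R$. Its second fundamental form satisfies
\begin{equation}\label{eq:II}
\|\II(u,w)\|\le\|u\|\,\|w\|/\tau,\qquad u,w\in T_xM
\end{equation}
\citep[Proposition~6.1]{niyogi2008}.

\paragraph{Normal Coordinates.}
Fix $\kappa\ge0$ with $\operatorname{Ric}_M\ge-\kappa g_M$. With the convention $\sinh(0)/0=1$, put
\[
a:=\sqrt{\kappa/m},\qquad
\Lambda:=\frac{\sinh(aR/2)}{aR/2}\cosh(aR/2)=\frac{\sinh(aR)}{aR}.
\]
Outside the cut locus of $x$, which has zero volume, $\exp_x$ has a smooth inverse $\log_x$ with $\|\log_xy\|=d_M(x,y)\le R$. For $m\ge2$, Bishop's comparison \citep[Chapter~III]{chavel2006} bounds the Jacobian determinant of $\exp_x$ on the range of $\log_x$ by $b_{m-1}$, where
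\[
b_k:=\left(\frac{\sinh(R\sqrt{\kappa/k})}{R\sqrt{\kappa/k}}\right)^k
=\prod_{j\ge1}\left(1+\frac{\kappa R^2}{k\pi^2j^2}\right)^k.
\]
Each factor is nondecreasing in $k$, and $b_m=\Lambda^m$. Hence
\begin{equation}\label{eq:bishop}
|\det d\exp_x|\le\Lambda^m\quad\text{on the range of }\log_x.
\end{equation}
This also holds for $m=1$, where the left side equals $1$.

\paragraph{Measures and Distances.}
The target $\mu$ has a smooth density $0<\rho\le\rho_{\max}$ with respect to volume, and $\hat\mu_n=n^{-1}\sum_i\delta_{x_i}$ for fixed points $x_1,\dots,x_n\in M$. The distances $W_2$ and $W_{2,M}$ use the costs $\|x-y\|^2$ and $d_M^2(x,y)$, respectively. Set
\[
W_0:=W_{2,M}(\hat\mu_n,\mu)>0,\qquad
C_{\mathrm{int}}:=\frac{m\rho_{\max}^{-1/m}}{\sqrt{2\pi e}\,\Lambda},\qquad
\alpha_n:=C_{\mathrm{int}}n^{-1/m}.
\]

\paragraph{Encoder and Decoder.}
Let $m\le d\le D$. The encoder $f:\R^D\to\R^d$ is differentiable at each sample point $x$, and $U_x:=J_f(x)|_{T_xM}$ is an isometry onto a subspace $V_x\subset\R^d$. The decoder $g:\R^d\to\R^D$ is $C^2$, with
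\[
C_g:=\max\Bigl\{1,\ \sup_z\|J_g(z)\|_{\mathrm{op}},\ \sup_z\|D^2g(z)\|_{\mathrm{op}}\Bigr\}<\infty.
\]
Write $J_x:=J_g(f(x))$ and fix a tangential gain $\gain>0$. The reconstruction error $\delta$ and isometry defect $\eps$ are given by
\[
\delta^2:=\frac1n\sum_{i=1}^n\|g(f(x_i))-x_i\|^2,\qquad
\eps:=\max_{x\in\{x_1,\dots,x_n\}}\ \min_{O\in O(T_xM)}\|J_xU_x-\gain O\|_{\mathrm{op}},
\]
where $O$ is regarded as a map into $\R^D$. Let $O_x$ attain the minimum. Let $\Lorth$ bound the operator norm of $J_x|_{V_x^\perp}$ at every sample point. The smoothed measure is
\[
\out:=g_\#\bigl((f_\#\hat\mu_n)\ast\mathcal N(0,\sigma^2\mathbf I_d)\bigr).
\]

\section{Main Theoretical Bounds}
\label{sec:bounds}

The theorem of Lee and Luo asserts that, for all sufficiently small $\sigma>0$,
\begin{equation}\label{eq:LL}
W_2^2(\out,\mu)\le\Econst-\Geff\sigma+\blat\sigma^2+\mathcal O(\sigma^3).
\end{equation}
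With $B_{\mathrm{int}}:=m+\kappa R^2/2$ and $A:=\bigl(m\eps^2+\Lorth^2(d-m)\bigr)^{1/2}$, their coefficients are
\begin{align*}
\Econst&:=(W_0+\delta)^2+\eps W_0^2,\qquad
\Geff:=\gain\alpha_n\Bigl(1+\frac{\delta}{W_0}\Bigr),\\
\blat&:=A^2+(\gain^2B_{\mathrm{int}}+m)\eps+\gain^2B_{\mathrm{int}}\Bigl(1+\frac{\delta}{W_0}\Bigr)
+2\Bigl(\frac{2m\gain^2}{\tau}+\frac{C_g}{2}\sqrt{d(d+2)}\Bigr)(W_0+\delta).
\end{align*}
We start with an estimate for tangent noise, which involves neither $f$ nor $g$.

\begin{proposition}[Tangent smoothing bound]\label{prop:tangent}
There are random vectors $X\sim\hat\mu_n$, $Y\sim\mu$, and $G$ such that $G$ is standard Gaussian on $T_XM$ given $X$, and for every $r\ge0$,
\begin{align}
\E\|X+rG-Y\|^2&\le W_0^2-2\alpha_nr+m\Bigl(1+\frac{2W_0}{\tau}\Bigr)r^2,\label{eq:gain}\\
\E\|X+rG-Y\|^2&\le W_0^2+mr^2.\label{eq:crude}
\end{align}
\end{proposition}

Passing this coupling through the decoder gives the main result.

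\begin{theorem}[Latent smoothing bound at every bandwidth]\label{thm:latent}
Let $H:=\frac12\sqrt{d(d+2)}\,\sup_z\|D^2g(z)\|_{\mathrm{op}}$ and
\[
\beta_\ast:=A^2+(\gain^2m+m)\eps+\gain^2m\Bigl(1+\frac{\delta}{W_0}\Bigr)
+2\Bigl(\frac{m\gain^2}{\tau}+H\Bigr)(W_0+\delta).
\]
Then, for every $\sigma>0$,
\begin{equation}\label{eq:main}
W_2^2(\out,\mu)\le\Econst-2\Geff\sigma+\beta_\ast\sigma^2
+2H(A+\sqrt m\,\gain)\sigma^3+H^2\sigma^4.
\end{equation}
Moreover $\beta_\ast\le\blat$, so \eqref{eq:LL} holds.
\end{theorem}

The remainder has the same form as the explicit one in the proof of Lee and Luo. Here $H$ replaces their larger constant $B$, and $\sqrt m$ replaces their Brownian displacement constant $H_M$. The factor $2$ in the linear term corresponds to one that they give up when bounding an exponential below by $1/2$. The more substantial change is the removal of the unspecified bandwidth threshold: \eqref{eq:main} can always be evaluated at the minimizer of its quadratic part.

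\begin{corollary}[Ambient smoothing bound]\label{cor:ambient}
For every $\sigma>0$,
\[
W_2^2\bigl(\hat\mu_n\ast\mathcal N(0,\sigma^2\mathbf I_D),\mu\bigr)
\le W_0^2-2\alpha_n\sigma+\Bigl(D+\frac{2mW_0}{\tau}\Bigr)\sigma^2.
\]
\end{corollary}

\section{Proof of Main Theorems}
\label{sec:proofs}

\subsection{Proof of the Tangent Smoothing Bound}
\label{sec:tangent}

The first lemma aligns a Gaussian with any vector of bounded density.

\begin{lemma}[Gaussian alignment]\label{lem:gauss}
Let $\zeta$ be a random vector in $\R^m$ with $\|\zeta\|\le R$ and density $p\le K$. There is a standard Gaussian vector $G$, which is a function of $\zeta$, such that
\[
\E\langle G,\zeta\rangle\ge\frac{mK^{-1/m}}{\sqrt{2\pi e}}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, with $\varphi(\pm\infty)=0$. Write $\E_j$ for expectation given $\zeta_1,\dots,\zeta_{j-1}$. Let $p_j$ and $F_j$ be the density and distribution function of $\zeta_j$ under this conditioning, so that $\prod_jp_j(\zeta_j)=p(\zeta)\le K$ almost surely. Put $q_j:=\Phi^{-1}\circ F_j$ and $G_j:=q_j(\zeta_j)$. As $F_j$ is continuous, $G_j$ is standard normal given $\zeta_1,\dots,\zeta_{j-1}$. These variables determine $G_1,\dots,G_{j-1}$, so $G\sim\mathcal N(0,\mathbf I_m)$.

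The events $\{\zeta_j>s\}$ and $\{G_j>q_j(s)\}$ agree up to a null set, and $\int_q^\infty z\varphi(z)\,dz=\varphi(q)$. Writing $\zeta_j=-R+\int_{-R}^R\mathbf 1_{\{\zeta_j>s\}}\,ds$, we get from Fubini's theorem
\[
\E_j[G_j\zeta_j]=\int_{-R}^R\varphi(q_j(s))\,ds
\ge\int_{-R}^R\varphi(q_j(s))\mathbf 1_{\{p_j(s)>0\}}\,ds
=\E_j\frac{\varphi(G_j)}{p_j(\zeta_j)}.
\]
Sum over $j$, and apply the arithmetic--geometric mean inequality followed by Jensen's inequality:
\[
\E\langle G,\zeta\rangle
\ge m\,\E\Bigl(\prod_{j=1}^m\frac{\varphi(G_j)}{p_j(\zeta_j)}\Bigr)^{1/m}
\ge\frac{mK^{-1/m}}{\sqrt{2\pi}}\,\E e^{-\|G\|^2/(2m)}
\ge\frac{mK^{-1/m}}{\sqrt{2\pi e}}.\qedhere
\]
\end{proof}

The second lemma compares distance in a tangent space with distance in $\R^D$. Neither vector needs to be small.

\begin{lemma}[Tangent-to-ambient comparison]\label{lem:curve}
For $x\in M$ and $v,w\in T_xM$,
\[
\|x+w-\exp_xv\|^2\le\|v-w\|^2+\frac{\|v\|\,\|w\|^2}{\tau}.
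\]
\end{lemma}

\begin{proof}
The case $v=0$ is immediate, so let $\lambda:=\|v\|/\tau>0$. Let $w_s$ be the parallel transport of $w$ along the geodesic $\gamma(s)=\exp_x(sv)$, $0\le s\le1$. The curve
\[
c(s):=\gamma(s)+h(s)w_s,\qquad h(s):=\frac{\sinh(\lambda(1-s))}{\sinh\lambda},
\]
runs in $\R^D$ from $x+w$ to $\exp_xv$. Since $w_s$ is parallel, its ambient derivative is $\II(\gamma',w_s)$. Thus
\[
c'=(\gamma'+h'w_s)+h\,\II(\gamma',w_s)
\]
is the sum of a tangent vector and a normal vector at $\gamma(s)$. Parallel transport preserves inner products, so \eqref{eq:II} gives
\[
\|c'\|^2\le\|v\|^2+2h'\langle v,w\rangle+\bigl((h')^2+\lambda^2h^2\bigr)\|w\|^2.
\]
We have $\int_0^1h'=-1$. Since $h''=\lambda^2h$, we also have
\[
\int_0^1\bigl((h')^2+\lambda^2h^2\bigr)=[hh']_0^1=\lambda\coth\lambda
=\lambda+\frac{2\lambda}{e^{2\lambda}-1}\le\lambda+1.
\]
The claim follows from $\|c(1)-c(0)\|^2\le\int_0^1\|c'\|^2$.
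\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Let $(X,Y)$ be an optimal coupling for $W_{2,M}(\hat\mu_n,\mu)$. Then $\zeta:=\log_XY$ is defined almost surely, and $\|\zeta\|_{L^2}=W_0$. Each value $x$ of $X$ has probability at least $1/n$, so the law of $Y$ given $X=x$ is at most $n\mu$. By \eqref{eq:bishop}, the conditional density of $\zeta$ on $T_xM$ is at most $K:=n\rho_{\max}\Lambda^m$. Lemma~\ref{lem:gauss}, applied for each $x$, gives a vector $G$ with the required conditional law and $\E\langle G,\zeta\rangle\ge\alpha_n$. By Lemma~\ref{lem:curve},
\[
\E\|X+rG-Y\|^2\le W_0^2-2\alpha_nr+mr^2+\frac{r^2}{\tau}\,\E\bigl[\|\zeta\|\,\|G\|^2\bigr].
\]
Cauchy--Schwarz bounds the last expectation by $W_0\sqrt{m(m+2)}\le2mW_0$, proving \eqref{eq:gain}.

For \eqref{eq:crude}, expand
\[
\E\|X+rG-Y\|^2=\E\|X-Y\|^2+2r\,\E\langle G,X-Y\rangle+mr^2.
\]
If $\E\langle G,X-Y\rangle>0$, replace $G$ by $-G$. This keeps the conditional law and does not increase the left side for any $r\ge0$, so \eqref{eq:gain} still holds. The middle term is now nonpositive, and $\E\|X-Y\|^2\le W_0^2$.
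\end{proof}

\subsection{Proof of the Latent and Ambient Smoothing Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Take $(X,Y,G)$ from Proposition~\ref{prop:tangent}. Given this triple, let $\xi^\perp$ be standard Gaussian on $V_X^\perp$. Then
\[
\xi:=U_XO_X^{-1}G+\xi^\perp
\]
is standard Gaussian on $\R^d$ given $X$, so $Z:=g(f(X)+\sigma\xi)$ has law $\out$. Define
\[
T:=X+\gain\sigma G-Y,\qquad
\Delta:=g(f(X))-X,\qquad
N:=(J_XU_X-\gain O_X)O_X^{-1}G.
\]
Put $t:=\|T\|_{L^2}$, and note that $\|\Delta\|_{L^2}=\delta$ and $\|N\|_{L^2}\le\sqrt m\,\eps$. Since $J_X\xi=\gain G+N+J_X\xi^\perp$, the first-order Taylor approximation of $Z-Y$ is
\[
P:=T+\Delta+\sigma N+\sigma J_X\xi^\perp.
\]
The Taylor remainder has $L^2$ norm at most $H\sigma^2$, because $\E\|\xi\|^4=d(d+2)$.

The vector $\xi^\perp$ is centered given $(X,Y,G)$, so $J_X\xi^\perp$ is orthogonal in $L^2$ to $T$, $\Delta$, and $N$. The vector $N$ is centered given $X$, so it is orthogonal to $\Delta$. Therefore $\|N+J_X\xi^\perp\|_{L^2}\le A$ and
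\begin{equation}\label{eq:P}
\|P\|_{L^2}^2\le(t+\delta)^2+2\sqrt m\,\eps\sigma t+A^2\sigma^2.
\end{equation}
The triangle inequality and \eqref{eq:crude} also give $\|P\|_{L^2}\le W_0+\delta+(A+\sqrt m\,\gain)\sigma$. Squaring the bound $W_2(\out,\mu)\le\|P\|_{L^2}+H\sigma^2$ thus yields
\begin{equation}\label{eq:taylor}
W_2^2(\out,\mu)\le\|P\|_{L^2}^2+2H(W_0+\delta)\sigma^2+2H(A+\sqrt m\,\gain)\sigma^3+H^2\sigma^4.
\end{equation}

It remains to bound the two terms of \eqref{eq:P} that contain $t$. For the first, use $2t\le W_0+t^2/W_0$ and then \eqref{eq:gain} with $r=\gain\sigma$:
\begin{align*}
(t+\delta)^2&\le(W_0+\delta)^2+\Bigl(1+\frac{\delta}{W_0}\Bigr)(t^2-W_0^2)\\
&\le(W_0+\delta)^2-2\Geff\sigma
+m\gain^2\Bigl(1+\frac{\delta}{W_0}+\frac{2(W_0+\delta)}{\tau}\Bigr)\sigma^2.
\end{align*}
For the second, \eqref{eq:crude} gives
\[
2\sqrt m\,\eps\sigma t\le\eps(t^2+m\sigma^2)\le\eps W_0^2+(\gain^2m+m)\eps\sigma^2.
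\]
Inserting these estimates into \eqref{eq:P} and \eqref{eq:taylor} proves \eqref{eq:main}. Finally, $m\le B_{\mathrm{int}}$ and $H\le\frac12C_g\sqrt{d(d+2)}$, so $\beta_\ast\le\blat$ term by term. As $\Geff>0$, \eqref{eq:LL} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ambient}]
Take $d=D$, $f=g=\mathrm{id}$, and $\gain=\Lorth=1$ in Theorem~\ref{thm:latent}. Then $\delta=\eps=H=0$ and $A^2=D-m$.
\end{proof}

\begin{remark}[Why the range of bandwidths matters]
If the threshold on $\sigma$ may depend arbitrarily on all the data, including the decoder, then \eqref{eq:LL} has an even shorter proof, independent of the one above. Let $p$ maximize the Euclidean norm on $M$. Differentiating the squared norm twice along geodesics gives $\langle p,\II(u,u)\rangle\le-1$ for unit $u\in T_pM$. By continuity, $\II(u,u)\ne0$ for all unit tangent vectors based in a neighborhood $\mathcal U$ of $p$. No nonconstant geodesic ending in $\mathcal U$ is straight, so $\|x-y\|<d_M(x,y)$ whenever $y\in\mathcal U$ and $x\ne y$. Since $\mu(\mathcal U\setminus\{x_1,\dots,x_n\})>0$, the intrinsic optimal coupling shows that $W_2(\hat\mu_n,\mu)<W_0$. As $g$ is $C_g$-Lipschitz,
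\[
W_2^2(\out,\mu)\le\bigl(W_2(\hat\mu_n,\mu)+\delta+C_g\sqrt d\,\sigma\bigr)^2.
\]
At $\sigma=0$ the right side is strictly below $\Econst$, so it is below $\Econst-\Geff\sigma$ for small $\sigma$. This proves \eqref{eq:LL}, but it would do so for any linear coefficient, and it says nothing about the effect of the noise. The proof of Theorem~\ref{thm:latent} does not rely on this strict gap.
\end{remark}

\section{Conclusion}

The latent smoothing bound follows from a conditional quantile coupling, a length estimate for one curve, and Taylor's theorem. Ricci curvature enters only through the density of the displacement in normal coordinates, and reach only through the turning of a parallel field. Since no step is asymptotic, the bound is valid for every sample and every bandwidth.

As in the work of Lee and Luo, the baseline is the intrinsic error $W_0$, and the upper bounds do not order the exact ambient and latent errors. Their auxiliary statements about the heat-smoothed measure itself are neither used nor reproved here.

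\end{document}
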